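# The Maximal Topological Entropy of the Quadratically Tuned Heavy-ball Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how chaotic the Heavy-ball algorithm can be when it is tuned for quadratics and run on an $m$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. A three-cycle is known to appear when $\kappa=L/m$ reaches $\kappa_S=9+4\sqrt5$. We prove that the largest topological entropy over this class is zero for $\kappa\le\kappa_S$ and exactly $n\log\rho_{\rm sec}$ for $\kappa>\kappa_S$. Here $\rho_{\rm sec}=(1+\sqrt2)\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ is the rate bound given by the sector constraint. The maximal entropy therefore jumps by about $0.40\,n$ at the stability boundary. For every $\kappa>\kappa_S$ we also construct scalar objectives on which a whole interval of starting points at rest gives bounded trajectories whose sensitivity exponent is arbitrarily close to $\log\rho_{\rm sec}$.**

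## I. INTRODUCTION

The Heavy-ball algorithm [1], with the parameters that are optimal for quadratics, can fail to converge on a strongly convex function with Lipschitz gradient. Worst-case analyses usually describe this failure through the distance to the minimizer. This paper asks how complicated the failure can be. The standard measure is topological entropy, the exponential growth rate of the number of trajectories that can be told apart at a fixed resolution.

Lessard, Recht and Packard [2] bounded the convergence rate with two integral quadratic constraints (IQCs), the sector and the weighted off-by-1 constraint. They also found an attracting three-cycle at condition ratio 25. Badithela and Seiler [3] showed that the second constraint gives the exact stability boundary $\kappa_S\approx17.94$, by producing a three-cycle on that boundary. Cycles were later used to rule out acceleration for every tuning [4], [5]. Pasechnyuk-Vilensky and Takáč [6] recently computed the exact dimension-free rate of the tuned algorithm, which passes continuously through 1 at $\kappa_S$. Chaos is raised in [7] as a possible further behavior, with reference to an example for gradient descent. We know of no earlier computation of the entropy of Heavy-ball on this function class. For interval maps period three implies chaos [8], so the boundary cycle of [3] suggests a question: does chaos begin at $\kappa_S$, and how much of it is there?

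We answer this for the quadratic tuning, at every condition ratio and in every dimension (Section III-A). The off-by-1 constraint decides whether the entropy can be positive. Once it can, the sector constraint, which is conservative for convergence, gives its exact maximum. The upper bound needs no second derivatives and is proved by perturbing trajectories with correlated Gaussian noise (Section III-B). An objective from [3] with only two quadratic pieces is already chaotic for every $\kappa>\kappa_S$ (Section III-C). The matching lower bound uses long cycles obtained by repeatedly tripling the period (Sections III-D and III-E).

The constructions borrow several ideas. Newhouse [9] used oscillating perturbations to turn the expansion of a periodic orbit into entropy. Attia and Koren [10] varied the curvature along a trajectory to make Nesterov's method exponentially sensitive over a finite horizon. Coding trajectories by a contraction on sequences comes from the anti-integrable method [11]. Jumps of entropy are known in the piecewise affine Lozi family [12], which contains the example of Section III-C.

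## II. BACKGROUND

### A. Heavy-ball Algorithm

For $0<m<L$, let $S_n(m,L)$ be the set of $m$-strongly convex functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. Throughout the paper,

$$\kappa=\frac Lm,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac4{(\sqrt L+\sqrt m)^2},\qquad \beta=q^2 .$$

Thus $\alpha L=(1+q)^2$ and $\alpha m=(1-q)^2$. The tuned iteration $x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1})$ can be written as

$$x_{k+1}+\beta x_{k-1}=g(x_k),\qquad g(x):=(1+\beta)x-\alpha\nabla f(x). \tag{1}$$

The map $\nabla f(x)-\frac{L+m}2x$ is $\frac{L-m}2$-Lipschitz, so $g$ is $2q$-Lipschitz. Conversely, when $n=1$, every $2q$-Lipschitz $g$ comes from some $f\in S_1(m,L)$.

The state $(x_k,x_{k-1})$ evolves under the bi-Lipschitz homeomorphism

$$\Phi(x,x^-)=(g(x)-\beta x^-,\,x).$$

For $n=1$, this map multiplies areas by $\beta$. A state is *at rest* if $x=x^-$.

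The stability boundary is $\kappa_S=9+4\sqrt5$. (It is misprinted as $9+5\sqrt{14}$ in parts of [3], whose cycle calculation gives the correct value.) We will use

$$\kappa>\kappa_S\iff q^2+q>1\iff \gamma:=(q^2+q-1)(1+3q-q^2)>0. \tag{2}$$

### B. Sector and Off-by-1 Constraints

Put $\lambda=1+\sqrt2$ and $\rho_{\rm sec}=\lambda q$, so that $\rho_{\rm sec}^2=2q\rho_{\rm sec}+q^2$. The distance $e_k=\|x_k-x_k'\|$ between two trajectories satisfies $e_{k+1}\le2qe_k+q^2e_{k-1}$. Hence

$$e_k\le\rho_{\rm sec}^{\,k-j}\max(e_j,\ \rho_{\rm sec}e_{j-1}),\qquad k\ge j. \tag{3}$$

The sector constraint alone gives no better rate, because the time-varying gain $(-1)^k2q$ attains it. The rate $\rho_{\rm sec}$ reaches 1 at $\kappa=3+2\sqrt2$, the threshold found in [13]. For $\kappa>\kappa_S$ it exceeds $1.49$.

We use the off-by-1 constraint of [2] in averaged form.

*Lemma 1 (Off-by-1):* Let $f\in S_n(m,L)$ and let $(x_k)$ be a bounded stationary random sequence. Set $v_k=2qx_k-g(x_k)$ and $w_k=2qx_k+g(x_k)$. Then $\mathbb E\langle v_1,w_1-w_0\rangle\ge0$.

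*Proof:* The function $\psi=\alpha(f-\frac m2\|\cdot\|^2)$ is convex with $4q$-Lipschitz gradient, and $\nabla\psi(x_k)=v_k$. By [14, Theorem 2.1.5],

$$\psi(x_0)\ge\psi(x_1)+\langle v_1,x_0-x_1\rangle+\tfrac1{8q}\|v_1-v_0\|^2 .$$

Take expectations. Stationarity cancels the function values and gives $\frac12\mathbb E\|v_1-v_0\|^2=\mathbb E\langle v_1,v_1-v_0\rangle$. The claim follows from $w_k=4qx_k-v_k$. ■

### C. Topological Entropy

Let $K\subset\mathbb R^{2n}$ be compact. Let ${\rm sep}(K,M,\varepsilon)$ be the largest number of trajectories starting in $K$ such that any two satisfy $\|x_k-x_k'\|>\varepsilon$ for some $-1\le k\le M$. Define

$$h(f,K)=\lim_{\varepsilon\downarrow0}\limsup_{M\to\infty}\frac1M\log{\rm sep}(K,M,\varepsilon),\qquad h(f)=\sup_{K:\ \Phi(K)\subset K}h(f,K).$$

When $\Phi(K)\subset K$, the number $h(f,K)$ is the usual topological entropy of $\Phi|_K$. By the variational principle [15, Theorem 8.6], it is the supremum of the measure-theoretic entropies of the invariant probability measures on $K$.

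The sensitivity of a single trajectory to its initial state $\xi$ is measured by

$$\chi(\xi)=\liminf_{k\to\infty}\frac1k\log\ \limsup_{\xi'\to\xi}\frac{\|\Phi^k\xi'-\Phi^k\xi\|}{\|\xi'-\xi\|}.$$

This is the top Lyapunov exponent whenever that exponent exists. By (3), $\chi\le\log\rho_{\rm sec}$.

## III. RESULTS

### A. Exact Value of the Entropy

*Theorem 1:* For every $n\ge1$ and $0<m<L$, the tuned Heavy-ball algorithm satisfies

$$\max_{f\in S_n(m,L)}h(f)=\begin{cases}0,&\kappa\le\kappa_S,\\[2pt] n\log\rho_{\rm sec},&\kappa>\kappa_S.\end{cases}$$

The supremum over the $C^\infty$ members of $S_n(m,L)$ has the same value.

Entropy can be carried by a set of measure zero. The next result shows that nearly maximal sensitivity also occurs on open sets, and with the usual initialization.

*Theorem 2:* Let $\kappa>\kappa_S$ and $\varepsilon>0$. There are a piecewise quadratic $f\in S_1(m,L)$ and an open set $U\subset\mathbb R^2$, containing an interval of states at rest, with the following property. For every $\xi\in U$, the tuned trajectory from $\xi$ is bounded, does not converge, and has $\chi(\xi)\ge\log\rho_{\rm sec}-\varepsilon$.

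### B. Analytical Bounds on the Entropy

For $\kappa<\kappa_S$, zero entropy follows from the known global convergence. The following calculation also covers the boundary, where the three-cycle of [3] exists.

*Proposition 1:* If $\kappa\le\kappa_S$, then $h(f)=0$ for all $f\in S_n(m,L)$.

*Proof:* An invariant probability measure with compact support defines a bounded stationary trajectory. Let $\nu$ be its spectral measure, so that $\mathbb E\langle x_k,x_0\rangle=\int e^{ik\theta}d\nu$.

By (1), the sequences $v$ and $w$ of Lemma 1 are obtained from $x$ by the filters $-z^{-1}(z-q)^2$ and $z^{-1}(z+q)^2$, where $z=e^{i\theta}$. Set $a=(1-q^2)/q$. Then $a\ge1$ by (2), and Lemma 1 gives

$$\begin{aligned}0&\le-\int{\rm Re}\big[(1-q^2+2iq\sin\theta)^2(1-z)\big]\,d\nu\\ &=-q^2\int(1-\cos\theta)\big[(a+2\cos\theta)^2+4(a-1)\big]\,d\nu .\end{aligned}$$

The last integrand is nonnegative and can vanish only where $z^3=1$. Hence $x_{k+3}=x_k$ almost surely, and the invariant measure has zero entropy. The variational principle completes the proof. ■

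Above the boundary, the standard bound for Lipschitz maps (dimension times the logarithm of the Lipschitz constant) gives $2n\log\rho_{\rm sec}$. This is twice the true value. Ruelle's inequality [16] counts only expanding directions, but it requires a $C^1$ map. We use the following counting lemma instead.

*Lemma 2:* Let $T_0,\dots,T_{N-1}:\mathbb R^n\to\mathbb R^n$ be 2-Lipschitz. Let $\mathcal Y$ be a finite set of solutions $(y_{-1},\dots,y_N)$ of

$$y_{k+1}+y_{k-1}=T_k(y_k),\qquad 0\le k<N,$$

with $\|y_{-1}\|,\|y_0\|\le CN$. Assume that any two members differ by more than $N$ at some index. Then, as $N\to\infty$,

$$\log|\mathcal Y|\le nN\log\lambda+O(\log N),$$

where the implied constant depends only on $n$ and $C$.

*Proof:* Let $Q$ be the matrix indexed by $-1,\dots,N$ with $Q_{ii}=6$, $Q_{ij}=1$ for $|i-j|=2$, and zeros elsewhere. For a sequence $\eta$ extended by zero,

$$\sum_{i,j}Q_{ij}\langle\eta_i,\eta_j\rangle=\sum_{k\in\mathbb Z}\big(\|\eta_{k+1}+\eta_{k-1}\|^2+4\|\eta_k\|^2\big). \tag{4}$$

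In particular, $Q\succeq4I$. The even and odd indices split $Q$ into two tridiagonal blocks. The determinant of such a block of size $j$ satisfies $\Delta_j=6\Delta_{j-1}-\Delta_{j-2}$, so

$$\Delta_j=\frac{\lambda^{2j+2}-\lambda^{-2j-2}}{\lambda^2-\lambda^{-2}}\le\lambda^{2j+2}.$$

Therefore $\det Q\le\lambda^{2N+8}$.

Let $\eta$ be centered Gaussian with covariance $Q^{-1}\otimes I_n$. Its even entries are independent of its odd entries, $\mathbb E\|\eta_k\|^2\le n/4$, and (4) has expectation $n(N+2)$. Let $y$ be uniform on $\mathcal Y$ and independent of $\eta$, and put $\tilde y=y+\eta$. For $0\le k<N$, define the residual

$$\begin{aligned}r_k&=\tilde y_{k+1}+\tilde y_{k-1}-T_k(\tilde y_k)\\ &=(\eta_{k+1}+\eta_{k-1})-\big(T_k(y_k+\eta_k)-T_k(y_k)\big).\end{aligned}$$

The first bracket has mean zero and is independent of $(y,\eta_k)$. The cross term in $\mathbb E\|r_k\|^2$ therefore vanishes. The second bracket has norm at most $2\|\eta_k\|$. By (4),

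$$\sum_{k=0}^{N-1}\mathbb E\|r_k\|^2\le n(N+2).$$

Write $H$ for differential entropy. The map $\tilde y\mapsto(\tilde y_{-1},\tilde y_0,r_0,\dots,r_{N-1})$ is a composition of shears, so it preserves Lebesgue measure and hence $H$. Differential entropy is subadditive, and an isotropic Gaussian maximizes it for a given second moment [17]. Thus

$$H(\tilde y)\le O(\log N)+\frac{nN}2\log\Big(2\pi e\,\frac{N+2}N\Big).$$

Also $H(\eta)=\frac{n(N+2)}2\log(2\pi e)-\frac n2\log\det Q$. The mutual information therefore satisfies

$$I(y;\tilde y)=H(\tilde y)-H(\eta)\le nN\log\lambda+O(\log N).$$

If $\max_k\|\eta_k\|\le N/2$, then $y$ is the only member of $\mathcal Y$ within $N/2$ of $\tilde y$ at every index. By Markov's inequality, $y$ can thus be recovered from $\tilde y$ with error probability $p\le n(N+2)/N^2$. Fano's inequality [17] states that $(1-p)\log|\mathcal Y|\le I(y;\tilde y)+\log2$, and the claim follows. ■

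*Proposition 2:* If $\rho_{\rm sec}>1$, then $h(f,K)\le n\log\rho_{\rm sec}$ for all $f\in S_n(m,L)$ and all compact $K$.

*Proof:* We trade a shorter horizon for a finer resolution. Given $M$, let

$$N=\lceil M\log\rho_{\rm sec}/\log\lambda\rceil\le M .$$

Then $\rho_{\rm sec}^{M-N}q^N=\rho_{\rm sec}^M\lambda^{-N}\le1$.

Suppose two trajectories satisfy $e_k\le\varepsilon q^k/\lambda$ for $-1\le k\le N$. Then $e_k\le\varepsilon$ on this range, because $\lambda q>1$. For $N\le k\le M$, (3) gives $e_k\le\rho_{\rm sec}^{k-N}q^N\varepsilon\le\varepsilon$.

Consequently, any two trajectories counted by ${\rm sep}(K,M,\varepsilon)$ have $e_k>\varepsilon q^k/\lambda$ for some $-1\le k\le N$. Put $c=\lambda N/\varepsilon$ and $y_k=cq^{-k}x_k$. These sequences satisfy the hypotheses of Lemma 2 with

$$T_k(y)=cq^{-k-1}g(q^ky/c),$$

and with $C$ independent of $M$. Hence $\log{\rm sep}(K,M,\varepsilon)\le nM\log\rho_{\rm sec}+O(\log M)$. ■

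### C. Chaos with Two Quadratic Pieces

Badithela and Seiler remark that their boundary cycle also occurs for the objective given by

$$f'(x)=\begin{cases}Lx,&x\le1,\\ mx+L-m,&x\ge1.\end{cases} \tag{5}$$

At $\kappa_S$ its entropy is zero by Proposition 1. Immediately afterwards it jumps.

*Proposition 3:* For every $\kappa>\kappa_S$, the objective (5) has $h(f)\ge\frac13\log2$.

*Proof:* With $x_k=1+(1+q)^2y_k$, equation (1) becomes the Lozi recursion

$$y_{k+1}+q^2y_{k-1}=2q|y_k|-1. \tag{6}$$

Given $(D_j)_{j\in\mathbb Z}$, set $y_{3j}=D_j$ and

$$y_{3j+1}=-\frac{2q+1+2q^3D_j+D_{j+1}}{5q^2},\qquad y_{3j+2}=\frac{2-q-q^3D_j+2D_{j+1}}{5q}.$$

Put $\mu=10q^3$ and $b=q^6$. Substitution shows that (6) holds provided $y_{3j+1}<0<y_{3j+2}$ and

$$D_{j+1}+bD_{j-1}=\gamma-\mu|D_j| \tag{7}$$

for all $j$, with $\gamma>0$ as in (2).

Since $\sqrt5-2<q^3<1$, we have $\mu>2(1+b)$. Let $R=\gamma/(\mu-1-b)$. For any signs $\sigma_j=\pm1$, the map

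$$(D_j)\mapsto\big(\sigma_j(\gamma-D_{j+1}-bD_{j-1})/\mu\big)$$

is a contraction of $[-R,R]^{\mathbb Z}$ in the supremum norm. Its fixed point satisfies $\sigma_jD_j\ge(\mu-2-2b)R/\mu>0$, and hence solves (7).

It remains to check the signs of $y_{3j+1}$ and $y_{3j+2}$. We have $R<3/8$, because

$$3(\mu-1-b)-8\gamma=(1-q)(5+21q-19q^2-5q^3+3q^4+3q^5)>0 .$$

Thus $|2q^3D_j+D_{j+1}|<2q+1$, so $y_{3j+1}<0$. Next, (7) at index $j+1$ and the identity $\gamma+R=(\mu-b)R$ give

$$2D_{j+1}-q^3D_j\ge-\frac{2(\gamma+R)}\mu-\frac45q^3D_j\ge-\Big(2+\frac35q^3\Big)R>-1 .$$

Hence $y_{3j+2}>0$.

These trajectories are uniformly bounded, so their states lie in a compact invariant set. Over $3j$ steps, the choices of signs give $2^j$ trajectories separated by a fixed distance. ■

### D. Construction of Long Cycles

In this subsection $n=1$ and $\kappa>\kappa_S$. Expansion at the sector rate requires the slope of $g$ to alternate along a trajectory. A cycle with slack in its slope constraints lets us prescribe this.

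*Definition 1:* Let $(c_k)$ be an $N$-periodic real sequence, $N\ge3$, and put $u_k=c_{k+1}+\beta c_{k-1}$. The sequence is a *strict cycle* if $|u_i-u_j|<2q|c_i-c_j|$ whenever $i\not\equiv j\pmod N$. Its *slope* is the largest of the ratios $|u_i-u_j|/|c_i-c_j|$.

A strict cycle has $N$ distinct points, and the strict cycles form an open subset of $\mathbb R^N$.

For $s>0$, define

$$\phi_0=0,\qquad\phi_1=1,\qquad\phi_{k+1}+\beta\phi_{k-1}=(-1)^ks\,\phi_k. \tag{8}$$

By induction, $\phi_k=(-1)^{\lfloor k/2\rfloor}p_k$, where $p_0=0$, $p_1=1$ and $p_{k+1}=sp_k+\beta p_{k-1}$. In particular $\phi_k\ne0$ for $k\ge1$. Let $\mu_N(s)=s|\phi_N|$, which is continuous in $s$. Solving the recursion at $s=2q$ gives, for odd $N\ge3$,

$$\mu_N(2q)=\frac{q^N(\lambda^N+\lambda^{-N})}{\sqrt2}>\frac{\rho_{\rm sec}^N}{\sqrt2}>2. \tag{9}$$

The next lemma shows that, near a strict cycle, $N$ steps of the algorithm can imitate one step of a recursion of the same form with a much steeper nonlinearity.

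*Lemma 3:* Take a strict cycle of odd period $N$ and slope $s_0$, and let $s_0<s<2q$. Let $G:\mathbb R\to\mathbb R$ be $\mu_N(s)$-Lipschitz, let $W\subset\mathbb R^2$ be bounded, and write

$$\Lambda(D,D^-)=(D^+,D),\qquad D^+=G(D)-\beta^ND^- .$$

For all small $\delta>0$ there are a bounded $s$-Lipschitz $g$ and an invertible affine map $\Theta$ such that $\Phi^N\circ\Theta=\Theta\circ\Lambda$ on $W$. For $(D,D^-)\in W$, the trajectory from $\Theta(D,D^-)$ is $x_k=c_k+\delta d_k$, where

$$d_k=\frac{(-\beta)^k\phi_{N-k}D+\phi_kD^+}{\phi_N},\qquad0\le k\le N. \tag{10}$$

If $G$ is piecewise affine, so is $g$.

*Proof:* Because $N$ is odd, $(-\beta)^k\phi_{N-k}$ satisfies the recursion in (8) for $1\le k<N$. Hence so does $d_k$, and $d_0=D$, $d_N=D^+$. Define

$$d_{-1}=\frac{\beta^{N-1}D^-+\phi_{N-1}D}{\phi_N},\qquad\Theta(D,D^-)=(c_0+\delta D,\ c_{-1}+\delta d_{-1}).$$

Then $d_1+\beta d_{-1}=G(D)/\phi_N$.

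Choose $A$ strictly larger than the supremum of all $|d_k|$ over $W$. For $|d|\le A$, set

$$g(c_0+\delta d)=u_0+\delta\,\frac{G(d)}{\phi_N},\qquad g(c_k+\delta d)=u_k+\delta(-1)^ks\,d\quad(1\le k<N).$$

For small $\delta$ these $N$ intervals are disjoint, and each piece is $s$-Lipschitz. Join neighboring pieces linearly and extend by constants outside. As $\delta\to0$, the joining slopes tend to secant slopes of the points $(c_k,u_k)$, which have modulus at most $s_0$. So $g$ is $s$-Lipschitz for small $\delta$.

By construction, $x_k=c_k+\delta d_k$ solves (1) for $0\le k<N$. Finally, (10) gives $(x_N,x_{N-1})=\Theta(D^+,D)$. ■

*Lemma 4:* For every $i\ge1$ there is a strict cycle of period $3^i$. It can be chosen with $u_k\ne(1+\beta)c_k$ for all $k$.

*Proof:* Let $0<b<1<\mu$, and consider the 3-periodic sequence $(D_0,D_1,D_2)=(0,1,1+t)$ with $t>0$. The slopes between neighboring points $(D_j,\ D_{j+1}+bD_{j-1})$ are

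$$(1-b)t-b\qquad\text{and}\qquad-1-(1-b)/t .$$

Both have modulus less than $\mu$ if $\frac{1-b}{\mu-1}<t<\frac{\mu+b}{1-b}$. Such a $t$ exists when

$$(\mu-1)(\mu+b)-(1-b)^2>0. \tag{11}$$

For $(\mu,b)=(2q,q^2)$, the left side of (11) equals $\gamma$. This gives a strict three-cycle.

Now take a strict cycle of odd period $N$. By (9), there is $s\in(s_0,2q)$ with $\mu:=\mu_N(s)>2$. Then (11) holds with $b=\beta^N$. So the triples $(D_0,D_1,D_2)$ whose secant slopes have modulus less than $\mu$ form a nonempty open set.

For $0\le k<N$, let $d_k^{(j)}$ be (10) evaluated at $(D,D^+)=(D_j,D_{j+1})$. Each difference $d_k^{(j)}-d_k^{(j+1)}$ is a nonzero linear form in the triple, since its coefficient of $D_j$ is $(-\beta)^k\phi_{N-k}/\phi_N$. Choose a triple in the open set at which none of these forms vanishes.

Let $G$ be a $\mu$-Lipschitz function with $G(D_j)=D_{j+1}+bD_{j-1}$. Apply Lemma 3, with $W$ the resulting three-cycle of $\Lambda$. This gives a periodic trajectory of (1) with $3N$ distinct points. It is a strict cycle because $g$ is $s$-Lipschitz and $s<2q$.

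The last claim follows by a small perturbation, since each $u_k-(1+\beta)c_k$ is a nonzero linear form on $\mathbb R^N$. ■

### E. Construction of Extremal Objectives

Let $\kappa>\kappa_S$. Take a cycle from Lemma 4 with large period $N$, and $s$ close to $2q$, so that

$$\mu:=\mu_N(s)>\rho_{\rm sec}^N/\sqrt2\ge8,\qquad b:=\beta^N\le\tfrac14. \tag{12}$$

Let $G$ be a triangle wave with slopes $\pm\mu$ that oscillates between $-\frac12$ and $\frac12$. The square $W=(-1,1)^2$ satisfies $\Lambda(W)\subset W$.

Lemma 3 produces a piecewise quadratic objective $f_N\in S_1(m,L)$. Take $\delta$ small enough that $f_N'$ has no zero on the $N$ intervals in the proof of that lemma. This is possible because $u_k\ne(1+\beta)c_k$.

*Proof of Theorem 1:* Propositions 1 and 2 give the upper bounds. We prove the lower bound for $\kappa>\kappa_S$ in three steps.

*Approaching the bound.* Each monotone branch of $G$ has length $1/\mu$, so $J\ge\mu/2-2$ complete branches lie in $[-\frac14,\frac14]$. Let $G_1,\dots,G_J$ be the restrictions of $G$ to them. For any $(i_j)\in\{1,\dots,J\}^{\mathbb Z}$, the map

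$$(D_j)\mapsto\big(G_{i_j}^{-1}(D_{j+1}+bD_{j-1})\big)$$

is a contraction of $[-\frac14,\frac14]^{\mathbb Z}$. Its fixed point is an orbit of $\Lambda$ in $W$. Since $|G(D_j)|\le\frac5{16}$, each $D_j$ is at distance at least $3/(16\mu)$ from the ends of its branch.

Let $K_N$ be the closure of the set of states of the corresponding Heavy-ball trajectories. It is compact and invariant. Over $jN$ steps it carries $J^j$ trajectories separated by a fixed distance. Therefore

$$h(f_N,K_N)\ge\frac{\log J}N\ge\log\rho_{\rm sec}-O(1/N). \tag{13}$$

The positions of these trajectories stay a positive distance from the kinks of $g$. Convolving $g$ with a sufficiently narrow, even, smooth probability density preserves its Lipschitz bound and its values at these positions. So (13) also holds for a $C^\infty$ objective.

*Attaining the bound.* Index the piecewise quadratic examples by $i$, with $N=3^i\to\infty$, and translate each minimizer to 0. The resulting function $g_i$ is $s_i$-Lipschitz with $s_i<2q$ and $g_i(0)=0$. Let $X_i$ be the compact set of positions occurring in its invariant set. By the choice of $\delta$, $0\notin X_i$.

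Choose scales $t_i>0$ decreasing so quickly that

$$4q|y|\le(2q-s_i)|x|\qquad\text{for }x\in t_iX_i,\ y\in t_jX_j,\ j>i .$$

Define $g(0)=0$ and $g(x)=t_ig_i(x/t_i)$ on $t_iX_i$. For $x,y$ as above,

$$|g(x)-g(y)|\le s_i|x|+2q|y|\le2q(|x|-|y|)\le2q|x-y| .$$

Thus $g$ is $2q$-Lipschitz on its domain, and it extends to $\mathbb R$ with the same constant. The dynamics of the resulting $f\in S_1(m,L)$ contain a scaled copy of every $K_N$. By (13), $h(f)\ge\log\rho_{\rm sec}$.

*Higher dimensions.* On the objective $\sum_{l=1}^nf(x^{(l)})\in S_n(m,L)$, the coordinates evolve independently. The count $J^j$ becomes $J^{nj}$, which multiplies the lower bounds by $n$. This applies to the smooth examples as well. ■

*Proof of Theorem 2:* Use $f_N$ and put $V=\Theta(W)$, so that $\Phi^N(V)\subset V$. Define

$$U_0=\bigcup_{j\ge0}\Phi^{-jN}(V),\qquad U_k=\Phi^k(U_0),\qquad U=\bigcup_{k=0}^{N-1}U_k .$$

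The first union is increasing. Hence each $U_k$ is open and connected, and $U_{k+N}=U_k$. Every trajectory from $U$ enters $V$ and then visits $N$ disjoint compact intervals in turn. It is therefore bounded and does not converge.

Next, perturb a point $(D_0,D_{-1})\in W$ in the direction $(1,0)$. Since $G$ is piecewise affine with slopes $\pm\mu$, the one-sided derivatives $\dot D_j$ exist, including at kinks, and

$$|\dot D_{j+1}|\ge\mu|\dot D_j|-b|\dot D_{j-1}| .$$

By induction, $|\dot D_{j+1}|\ge(\mu-1)|\dot D_j|$. The maps $\Phi$ and $\Theta$ are bi-Lipschitz, so $\chi\ge\frac1N\log(\mu-1)$ throughout $U$. By (12), this exceeds $\log\rho_{\rm sec}-\varepsilon$ for large $N$.

Finally, suppose that $U$ contains no state at rest. By connectedness, $x_k-x_{k-1}$ then has the same sign $\sigma_k$ for all trajectories from $U_0$, and $\sigma_{k+N}=\sigma_k$.

The set $U_0$ is unbounded, because $\Phi^{-1}$ multiplies areas by $1/\beta$. Take initial states in $U_0$ tending to infinity, and divide each trajectory by the norm of its initial state. Since $g$ is bounded, a subsequence converges termwise to a nonzero solution of $y_{k+1}=-\beta y_{k-1}$. This solution satisfies $\sigma_k(y_k-y_{k-1})\ge0$ for all $k\ge0$. But $N$ is odd, so

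$$y_{k+2N}-y_{k+2N-1}=-\beta^N(y_k-y_{k-1}).$$

All these differences must therefore vanish. Then $y$ is constant, hence zero, which is a contradiction. So the open set $U$ contains a state at rest, and with it an interval of such states. ■

## IV. CONCLUSIONS

For the quadratically tuned Heavy-ball algorithm, the boundary for convergence is also the boundary for chaos. At $\kappa_S=9+4\sqrt5$ there are three-cycles, but every objective has zero entropy. At any larger condition ratio, the maximal entropy in dimension $n$ is $n\log\rho_{\rm sec}$. Each of the two IQCs compared in [2] and [3] thus has an exact role: the off-by-1 constraint locates the transition, and the sector constraint gives the entropy beyond it.

The extremal objectives have rapidly oscillating curvature, although two quadratic pieces suffice for entropy at least $\frac13\log2$. We have not determined whether a smooth objective attains the maximum, and we have not treated other tunings.
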